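# On the Independence of Sparse Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lottery Ticket Hypothesis takes its name from a counting argument: a large random network has so many subnetworks that one of them should win. These subnetworks share their weights, however, and proofs of the Strong Lottery Ticket Hypothesis (SLTH) take another route. They fix a target network and approximate its weights by random subset sums.

We prove that the counting argument is correct for sparse subset sums. Take $n$ random vectors with i.i.d. entries, which may be uniform, binary, quantized, truncated normal or Gaussian. When $k/n$ is small, their $k$-subset sums hit *every* Borel set, in *every* dimension, essentially as often as $\binom nk^{1-o(1)}$ independent sums would. For networks overparameterized by parallel copies of their weights, this gives the sharp trade-off between sparsity and overparameterization for every architecture, every granularity of pruning and every task, with or without subsequent training. The main tool is a hypercontractive inequality for partial sums with an asymptotically optimal exponent.

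## 1 Introduction

Frankle and Carbin [7] found that large neural networks contain sparse subnetworks which can be trained in isolation. They suggested that size helps because it supplies many subnetworks, each with a small chance of being well initialized. Later experiments [18, 22] found subnetworks that perform well with no training at all. Their existence is the Strong Lottery Ticket Hypothesis (SLTH), proved in [12] and sharpened in [17].

Natale, Ferré, Giambartolomei, Giroire and Mallmann-Trenn [14] made the sparsity in these theorems quantitative. Write $H_2$ for the binary entropy.

**Theorem 1** (Informal statement of the result of [14]). *A random network that is larger than a target by a factor of order $n$ contains, with high probability, a subnetwork of density $\gamma=k/n$ that approximates the target, provided that $nH_2(\gamma)\ge C\log_2^2(k/\varepsilon)$. Here $\varepsilon$ is the accuracy required of each weight.*

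Their tool is the Random Fixed-Size Subset Sum (RFSS) Problem, in which a number is approximated by a sum of exactly $k$ out of $n$ random numbers. Fixing $k$ has a useful side effect: all $\binom nk\approx2^{nH_2(\gamma)}$ sums have the same law. They are tickets with equal odds, so the original counting argument becomes a precise question.

> If one ticket wins with probability $p$, do roughly $1/p$ overlapping tickets contain a winner, whatever "winning" means?

Approximation theorems do not answer this question. The weights that fit a dataset may form a set far larger than any box inside it, and the initializations from which training succeeds may have no useful geometry. The dependence between tickets is also severe, since $\binom nk$ sums are built from only $n$ random objects.

### 1.1 Our Contribution

We answer the question positively in the sparse regime.

- **RFSS with arbitrary targets.** For the usual weight distributions, $k$-subset sums hit any set of probability $p$ once $nH_2(k/n)\ge(1+o(1))\log_2(1/p)$, as $k/n\to0$ (Theorem 2 and Corollary 1). The error term depends neither on the set nor on the dimension. The constant $1$ is optimal, and the statement fails at density $1/2$.
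- **Pruning is equivalent to resampling.** Keeping $k$ of $n$ parallel copies of each weight, filter or layer is as powerful as drawing it afresh $\binom nk^{1\pm o(1)}$ times (Theorem 3).
- **A sharp threshold for each task.** In this model, winning tickets for a task $A$ appear at $nH_2(\gamma)=(1+o(1))h(A)$, where $h(A)$ has a variational formula (Theorems 4 and 6). The upper bound transfers to ordinary dense ReLU networks with uniform weights (Theorem 5).

**Organization of the paper.** Section 2 describes earlier work. Section 3 states and proves the subset sum theorem, and Section 4 applies it to pruning. Sections 5 and 6 discuss open problems and the scope of the results. The appendices contain the remaining proofs.

## 2 Related Work

Pensia et al. [17] connected the SLTH to Lueker's theorem on random subset sums [11]. Multidimensional versions with polynomially many samples appear in [4, 5], and [5] applies them to structured pruning. Kumar and Natale [10] treat quantized weights. The targets in these works and in [14] are points, intervals or boxes. The authors of [14] ask for a multidimensional RFSS theorem and for a success probability close to one without a second logarithm. Ferré et al. [6] use the count $\binom nkp$ to prove lower bounds for neuron pruning. Choosing each weight from a list of independent values is the "slot machine" model of [2].

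In information theory, sums of a few random vectors are known as sparse regression codes. They match independent codebooks for particular problems, such as Gaussian channel coding and squared-error compression [21]. Discrete dictionaries for the Gaussian channel are studied in [19].

For Gaussian entries, the location of our subset sum threshold can also be derived from Neeman's multi-set form of Borell's inequality [15], which reduces the problem to half-spaces. That argument is specific to Gaussian space. A central limit theorem cannot transfer it, because our sets are arbitrary, their probabilities are exponentially small, and $k$ may equal $2$.

Our proof builds on two other lines of work. Kamath and Nair [9] proved the contraction of relative entropy between partial sums, and Ahlswede and Gács [1] related such contraction to a limit of hypercontractivity for a fixed pair of finite random variables. Lemma 1 makes this link uniform in the number of summands. The idea of repeatedly finding most of a solution comes from the spread lemma [3, 8], and Lemma 3 adapts its planting proof by Mossel, Niles-Weed, Sun and Zadik [13]. That lemma loses a factor $\log k$, which we cannot afford at a fixed small density. Lemma 4 uses the additive structure to avoid the loss.

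## 3 Fixed-Size Random Subset Sum with Arbitrary Targets

Let $\mu$ be a probability law on $\mathbb R$. Let $X_1,\dots,X_n\in\mathbb R^d$ have independent entries of law $\mu$, and put $\Sigma_S=\sum_{i\in S}X_i$. Denote by $P_k$ the law of $\Sigma_{[k]}$, with $P_0$ the point mass at $0$. All sets and functions are Borel. For $A\subseteq\mathbb R^d$, define
$$\operatorname{miss}(A)=\Pr\big(\Sigma_S\notin A\text{ for every }S\subseteq[n]\text{ with }|S|=k\big).$$

Our hypothesis on $\mu$ is one-dimensional. Informally, it says that $j$ of $k$ summands reveal at most about a fraction $j/k$ of the information in any event about the sum.

**Definition 1** (sum-contractive). Let $s_j=\xi_1+\dots+\xi_j$, with $\xi_i$ i.i.d. of law $\mu$. The law $\mu$ is *sum-contractive* if for every $\delta\in(0,1]$ there is $\theta\in(0,1/2)$ such that, for all $1\le j\le k$ and all $f\ge0$,
$$\big\|\mathbb E[f(s_k)\mid s_j]\big\|_{1/(1-\theta)}\le\|f(s_k)\|_{1/(1-\theta')},\qquad\theta'=(1+\delta)\frac jk\,\theta.\tag{1}$$

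**Theorem 2.** *Let $\mu$ be sum-contractive and $\delta\in(0,1]$. There is $c=c(\mu,\delta)>0$ such that the following holds for all $d,k,n\ge1$. If $A\subseteq\mathbb R^d$ satisfies $P_k(A)\ge p$ and*
$$c\,n\,p^{(1+\delta)/k}\ge k,$$
*then*
$$\operatorname{miss}(A)\le\exp\big(-c\,n\,p^{(1+\delta)/k}\,k^{-\delta}\big).$$

*Remark.* Both bounds are essentially optimal. By a union bound, a hit with constant probability requires $np^{1/k}=\Omega(k)$. For uniform signs and $A=\{(k,\dots,k)\}$, we have $\operatorname{miss}(A)\ge(1-2^{-d})^n\ge\exp(-2np^{1/k})$.

Some hypothesis on $\mu$ is necessary. Let $\mu$ be the law of $\max(U,0)$, with $U$ uniform on $[-1,1]$, and take $d=1$, $k=2$ and $A=(0,\varepsilon)$. Then $p=\Theta(\varepsilon)$. A hit requires a sample in $(0,\varepsilon)$, so $n$ must have order $1/p$ rather than $1/\sqrt p$.

The next lemma covers the standard initializations.

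**Lemma 1.** *The following laws are sum-contractive: every finitely supported law; every law on a bounded interval whose density is bounded above and away from zero; and every Gaussian law.*

*Proof Idea.* For a bounded number of summands, exchangeability gives an entropy inequality with constant $j/k$. A comparison of tails upgrades it to (1) with relative error $O(\theta)$. We then double the number of summands repeatedly. Each doubling nearly halves $\theta$, so the errors are summable. Appendix A gives the details. ∎

The theorem yields a direct comparison with independent draws.

**Corollary 1.** *Let $\mu$ be sum-contractive and $\delta\in(0,1/2]$. There is $R_0=R_0(\mu,\delta)$ such that the following holds whenever $n\ge R_0k$. Put $L=\binom nk$. For every $d$ and every $A\subseteq\mathbb R^d$, with $p=P_k(A)$,*
$$(1-p)^{L^{1+\delta}}-e^{-n^{\delta/2}}\ \le\ \operatorname{miss}(A)\ \le\ (1-p)^{L^{1-\delta}}+e^{-n^{\delta/2}}.$$

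*Proof Idea.* Theorem 2 handles $p\ge L^{\delta-1}/2$. For smaller $p$, we apply it to a union of many independent copies of $A$, which is possible because the dimension is unrestricted. See Appendix B. ∎

Recall that
$$k\log_2(n/k)\le\log_2L\le nH_2(k/n)\le k\log_2(en/k).\tag{2}$$
Thus the threshold is $nH_2(k/n)=(1+o(1))\log_2(1/p)$ as $k/n\to0$.

Sparsity is essential here. For standard Gaussians with $d=1$ and $k=n/2$, the largest subset sum is $(1+o(1))n/\sqrt{2\pi}$. The $P_k$-probability of exceeding that value is $e^{-(1+o(1))n/(2\pi)}$. A half-line of probability $e^{-n/5}$ is therefore missed with high probability, although its expected number of hits is exponentially large.

For discrete entries, addition can be replaced by any symmetric rule, such as maximum, majority or parity.

**Corollary 2.** *Consider an $n\times d$ array with i.i.d. entries from a fixed law on a finite alphabet. Consider any property of $k\times d$ arrays that is invariant under permuting the entries within each column, and let $p$ be the probability that the first $k$ rows have it. Then the bounds of Theorem 2 and Corollary 1 hold for the probability that no $k$ rows have the property.*

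*Proof.* Encode the letters by real numbers that are linearly independent over $\mathbb Q$. The sum of a column then determines its histogram. ∎

### 3.1 Proof of Theorem 2

Fix $A$ with $P_k(A)>0$. A *planted tuple* $Y=(Y_1,\dots,Y_k)$ has the law of $(X_1,\dots,X_k)$ conditioned on its sum lying in $A$. We always take $Y$ independent of the sample. For $J\subseteq[k]$, the density of $(Y_i)_{i\in J}$ with respect to the unconditioned law is
$$f_J(y)=\frac{P_{k-|J|}\big(A-\sum_{i\in J}y_i\big)}{P_k(A)}.$$
Given a sample, define
$$A_j=\bigcup_{|S|=k-j}(A-\Sigma_S).$$
This is the set of values for a further $j$-term sum that can be completed to a hit. We will show that $A_j$ is large for some $j$ much smaller than $k$, and then iterate.

We use the standard tensorization of hypercontractivity. If a Markov operator $T$ is a contraction from $L^a$ to $L^q$, then so is each of its tensor powers. For $a\ge q$ this is Jensen's inequality. For $a\le q$ it follows by induction from Minkowski's integral inequality:
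$$\|T_1T_2f\|_q\le\big\|\|T_2f\|_{L^a(x_1)}\big\|_{L^q(x_2)}\le\big\|\|T_2f\|_{L^q(x_2)}\big\|_{L^a(x_1)}\le\|f\|_a.$$
In particular, (1) holds in $\mathbb R^d$ with the same exponents.

**Lemma 2.** *For each $\delta\in(0,1]$ there is $\eta=\eta(\delta)\in(0,1)$, depending only on $\mu$ and $\delta$, such that if $P_k(A)\ge e^{-\lambda k}$, then for all $J\subseteq[k]$ and $u\ge0$,*
$$\Pr\big(\ln f_J(Y)>(1+\delta)\lambda|J|+u\big)\le e^{-\eta u}.$$

*Proof.* Assume $J\neq\emptyset$, since $f_\emptyset=1$. Put $\eta=\theta/(1-\theta)$ and apply (1) to $\mathbf 1_A/P_k(A)$ with $j=|J|$. Its right side is $P_k(A)^{-\theta'}$. Hence
$$\mathbb Ef_J(Y)^\eta=\mathbb Ef_J(X)^{1+\eta}\le P_k(A)^{-\theta'(1+\eta)}\le e^{\eta(1+\delta)\lambda|J|}.$$
Markov's inequality finishes the proof. ∎

Next we show that the sample can replace almost all of the planted tuple.

**Lemma 3.** *Let $\alpha\in(0,1]$, $b=b(\alpha)=\alpha\,\eta(\alpha/4)/16$ and $\lambda\ge1/b$. Suppose $P_k(A)\ge e^{-\lambda k}$ and $e^{-b\lambda}k\le t\le k$. Take a sample of $kR$ vectors, where $R=\lceil e^{(1+\alpha)\lambda}\rceil$. With probability at least $1-6e^{-b\lambda\max(t,1)}$, there is $T\subseteq[k]$ such that*
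$$|T|\le t,\qquad f_T(Y)\le e^{2\lambda t},\qquad\sum_{i\in T}Y_i\in A_{|T|}.$$

*Proof.* Put $\tau=e^{-b\lambda\max(t,1)}$. For $j>t$ we have $\binom kj\le(ek/j)^j\le e^{2b\lambda j}$. There are at most $(ek/t)^t\le e^{2b\lambda t}$ sets of size at most $t$.

Apply Lemma 2 to each nonempty $J$, with $\delta=\alpha/4$ and $u=\alpha\lambda\max(|J|,t)/4$. The failure probability for $J$ is at most $e^{-4b\lambda\max(|J|,t)}$. So, except with probability $3\tau^2$,
$$f_J(Y)\le e^{(1+\alpha/2)\lambda\max(|J|,t)}\quad\text{for all }J.\tag{3}$$
Since $\alpha/2\ge4b$, condition (3) implies
$$\sum_{|J|>t}R^{-|J|}f_J(Y)\le\sum_{j>t}e^{-2b\lambda j}\le2\tau^2.\tag{4}$$

Arrange the sample in a $k\times R$ array $X$. For $\sigma\in[R]^k$, write $X_\sigma=(X_{i,\sigma_i})_{i\le k}$. Choose $\sigma^*$ uniformly and independently, and form $X'$ by overwriting $X_{\sigma^*}$ with $Y$. The density of $X'$ with respect to the law of $X$ is
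$$Z(x)=R^{-k}\sum_\sigma f_{[k]}(x_\sigma).$$
Consequently $\Pr(Z(X')\le\tau)=\mathbb E[Z(X)\mathbf 1_{Z(X)\le\tau}]\le\tau$.

Let $T(\sigma)=\{i:\sigma_i=\sigma_i^*\}$, and let $Z_>$ be the part of $Z(X')$ contributed by those $\sigma$ with $|T(\sigma)|>t$. At most $R^{k-|J|}$ choices of $\sigma$ have $T(\sigma)=J$. For each of them, $\mathbb E[f_{[k]}(X'_\sigma)\mid Y,\sigma^*]=f_J(Y)$. By (4) and Markov's inequality, the probability that (3) holds and $Z_>\ge\tau$ is at most $2\tau$.

Thus, with probability at least $1-6\tau$, condition (3) holds and $Z(X')>Z_>$. Some $\sigma$ with $|T(\sigma)|\le t$ then selects vectors whose sum is in $A$. These are the $Y_i$ with $i\in T(\sigma)$, together with $k-|T(\sigma)|$ distinct vectors of the original sample. Take $T=T(\sigma)$. ∎

The leftover vectors in $T$ may be the hardest ones to replace. To keep the difficulty per summand almost unchanged, we add to them a much larger block of typical vectors, reserved in advance.

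**Lemma 4.** *Let $\alpha\in(0,1]$, $b=b(\alpha/3)$ and $\zeta=\alpha b/3$. There is $\lambda_*=\lambda_*(\mu,\alpha)$ with the following property. Suppose $\lambda\ge\lambda_*$ and $P_k(A)\ge e^{-\lambda k}$, and take a sample of $k\lceil e^{(1+\alpha)\lambda}\rceil$ vectors. With probability at least $1-\exp(-e^{-b\lambda}k)$, there is an integer $k'$ such that*
$$0\le k'\le e^{-b\lambda/3}k,\qquad P_{k'}(A_{k'})\ge e^{-(1+\zeta)\lambda k'}.$$

*Proof.* Throughout, $\lambda_*$ is sufficiently large in terms of $\mu$ and $\alpha$. Put $t=e^{-b\lambda}k$. If $t<1$, Lemma 3 gives $0\in A_0$ with probability at least $1-6e^{-b\lambda}\ge1-e^{-t}$, and we take $k'=0$.

Suppose $t\ge1$, and set $r=\lceil e^{b\lambda/2}t\rceil\le2e^{-b\lambda/2}k$. Consider the event
$$e^{-\lambda r}\le f_{[r]}(Y)\le e^{(1+\zeta/2)\lambda r}.\tag{5}$$
The first inequality fails with probability at most $e^{-\lambda r}$, because $f_{[r]}$ is the density of $(Y_1,\dots,Y_r)$. By Lemma 2, the second fails with probability at most $e^{-\eta(\zeta/4)\zeta\lambda r/4}$.

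Condition on values of $Y_1,\dots,Y_r$ satisfying (5). The other $k-r$ vectors form a planted tuple for $A'=A-\sum_{i\le r}Y_i$, with marginal densities $f_{[r]\cup T}/f_{[r]}$. Moreover,
$$P_{k-r}(A')=P_k(A)f_{[r]}(Y)\ge e^{-\lambda(k+r)}\ge e^{-(1+\alpha/3)\lambda(k-r)}.$$
Apply Lemma 3 to $A'$ with parameters $\alpha/3$, $(1+\alpha/3)\lambda$ and $t$. The sample is large enough because $(1+\alpha/3)^2\le1+\alpha$.

Each of the three failure probabilities is at most $e^{-t}/6$. So, with probability at least $1-e^{-t}/2$, some $J=[r]\cup T$ with $|T|\le t$ satisfies
$$\sum_{i\in J}Y_i\in A_{|J|},\qquad f_J(Y)\le K:=e^{(1+\zeta/2)\lambda r+2\lambda t}.\tag{6}$$
By Markov's inequality, with probability at least $1-e^{-t}$ over the sample, this event has conditional probability at least $1/2$ over $Y$.

Fix such a sample. The sets $A_j$ are now deterministic, so for a given $J$ the probability of (6) is at most $K\,P_{|J|}(A_{|J|})$. There are at most $(ek/t)^t\le e^{\lambda t}$ choices of $J$. Hence some $k'\in[r,r+t]$ satisfies
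$$P_{k'}(A_{k'})\ge\tfrac12e^{-(1+\zeta/2)\lambda r-3\lambda t}\ge e^{-(1+\zeta)\lambda k'},$$
where we used $1\le t\le e^{-b\lambda/2}r$. Finally, $k'\le3e^{-b\lambda/2}k\le e^{-b\lambda/3}k$. ∎

*Proof of Theorem 2.* Use Lemma 4 with $\alpha=\delta/4$, and enlarge $\lambda_*$ so that $e^{-\zeta\lambda_*}\le1/2$. Set
$$\lambda=\max\{\lambda_*,k^{-1}\ln(1/p)\},\qquad\Gamma=ne^{-(1+\delta)\lambda},\qquad c=e^{-2\lambda_*}/16.$$
Then $\Gamma/16\ge cnp^{(1+\delta)/k}\ge k$. It suffices to prove that $\operatorname{miss}(A)\le\exp(-\Gamma k^{-\delta}/16)$.

We proceed in rounds, starting with $k_0=k$ and $A^{(0)}=A$. Put $\lambda_i=(1+\zeta)^i\lambda$ and $x_i=k_i/k$. At the start of round $i$ we have $k_i\ge1$ and $P_{k_i}(A^{(i)})\ge e^{-\lambda_ik_i}$.

Take $\lfloor nx_i^\alpha/2\rfloor$ fresh vectors and split them into as many batches of size $k_i\lceil e^{(1+\alpha)\lambda_i}\rceil$ as possible. If some batch satisfies the conclusion of Lemma 4, let $k_{i+1}$ and $A^{(i+1)}$ be the integer and set it provides. Otherwise the procedure fails.

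We stop when $k_{i+1}=0$. Then $0\in A^{(i+1)}$, and unwinding the definitions gives exactly $k$ distinct vectors whose sum lies in $A$. Since $x_{i+1}^\alpha\le x_i^\alpha/2$, the procedure terminates and uses at most $n$ vectors.

Whenever $k_{i+1}\ge1$, we have $\lambda_{i+1}-\lambda_i=\zeta\lambda_i\le\alpha\ln(k_i/k_{i+1})$. Therefore $e^{\lambda_i}\le e^\lambda x_i^{-\alpha}$ in every round. The number of batches is at least $\lfloor B_i\rfloor$, where
$$B_i=\frac{nx_i^\alpha}{4k_ie^{(1+\alpha)\lambda_i}}\ge\frac{\Gamma}{4k}\,x_i^{3\alpha-1}\ge1.$$
Since $b\le\alpha$, the conditional probability that round $i$ fails is at most
$$\exp\big(-\tfrac12B_ik_ie^{-b\lambda_i}\big)\le\exp\big(-\tfrac18nx_i^\alpha e^{-(1+2\alpha)\lambda_i}\big)\le\exp\big(-\Gamma x_i^\delta/8\big).$$

Along any run, the numbers $\Gamma x_i^\delta/8$ decrease by a factor of at least two per round, and they are all at least $E=\Gamma k^{-\delta}/8\ge2$. The total failure probability is thus at most $\sum_{j\ge0}e^{-2^jE}\le2e^{-E}\le e^{-E/2}$. ∎

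## 4 Sparse Lottery Tickets for Arbitrary Tasks

An *architecture* is any family of functions $N_w$ indexed by $w\in\mathbb R^m$. Fixed rescalings of the weights may be included in it. We overparameterize it by drawing $n$ parallel copies $X_1,\dots,X_n\in\mathbb R^m$, with i.i.d. entries of law $\mu$.

Partition the $m$ coordinates into $G$ *groups*. A *ticket* chooses a $k$-subset $S_g\subseteq[n]$ for each group $g$ and has parameters
$$w_g=\sum_{i\in S_g}(X_i)_g.$$
The overparameterization is $n$ and the density is $\gamma=k/n$. Groups of size one give the unstructured pruning behind [14, 17]. Larger groups give structured pruning of columns, filters or entire layers. Every fixed ticket has the same law $P=P_k$ on $\mathbb R^m$.

A *task* is a set $A\subseteq\mathbb R^m$, and a ticket *wins* if $w\in A$. For strong tickets, $A$ may be any sublevel set of a loss. For the trainable tickets of [7], it may be the set of initializations from which gradient descent succeeds. Indeed, gradient descent on the retained copies with step size $s/k$ moves $w$ exactly as gradient descent with step size $s$.

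For comparison, give each group a list of $M$ independent values from its marginal under $P$. Let $W(M)$ be the probability that some choice of one value per group lies in $A$.

**Theorem 3** (Pruning is resampling). *Under the hypotheses of Corollary 1, for every architecture, partition and task,*
$$W(\lfloor L^{1-\delta}\rfloor)-Ge^{-n^{\delta/2}}\le\Pr(\text{some ticket wins})\le W(\lceil L^{1+\delta}\rceil)+Ge^{-n^{\delta/2}}.$$

*Proof.* Replace the lists of subset sums by independent lists, one group at a time. Condition on the current lists of all groups except $g$. The values of $w_g$ that can be completed to a point of $A$ form a Borel set, which is independent of the list of $g$. Apply Corollary 1 to this set, and add up the $G$ errors. ∎

This proof needs arbitrary targets even when $A$ is simple, since the sets it uses are unions of very many sections of $A$.

We can now locate the threshold. For $U\subseteq[G]$, let a subscript $U$ denote the marginal on the groups in $U$. Define
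$$h(A)=\inf_{\substack{Q\ll P\\Q(A)=1}}\ \max_{\emptyset\ne U\subseteq[G]}\ \frac1{|U|}\log_2\left\|\frac{dQ_U}{dP_U}\right\|_\infty,$$
where $Q$ ranges over probability laws. This is a continuous form of Talagrand's notion of spread [20]. It measures the bits per group needed by the most constrained collection of groups. Taking $Q=P(\cdot\mid A)$ gives $h(A)\le\log_2(1/P(A))$, with equality when $G=1$.

**Theorem 4** (Sparse tickets for every task). *Let $\mu$ be sum-contractive and $\delta\in(0,1/2]$. There is $\gamma_0=\gamma_0(\mu,\delta)>0$ such that the following holds for every architecture, partition and task. If $\gamma\le\gamma_0$ and*
$$n\ge(1+\delta)\frac{h(A)}{H_2(\gamma)},\tag{7}$$
*then some ticket wins with probability at least $1-2Ge^{-n^{\delta/10}}$.*

*Proof Idea.* Theorem 3 reduces the problem to independent lists. For these, the spread lemma shows that $O(2^{h(A)}\ln(2G))$ values per group suffice. The full proof is in Appendix C. ∎

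Parallel copies are already present inside ordinary random networks.

**Theorem 5** (Dense networks). *Let $N_w$ be the bias-free ReLU network of depth $\ell$ with all widths equal to $d\ge2$. Let $\mu$ be uniform on $[-a,a]$, where $a=1-1/d$. Let $N_\Omega$ be a bias-free dense ReLU network of depth $2\ell$, with widths $d,32dn,d,\dots,32dn,d$ and i.i.d. Uniform$[-1,1]$ weights.*

*Assume the hypotheses of Theorem 4, where $\gamma_0$ now depends only on $\delta$. With probability at least*
$$1-2Ge^{-n^{\delta/10}}-\ell de^{-n/4},$$
*there is $w\in A$ and a subnetwork of $N_\Omega$ of density at most $\gamma$ that equals $N_w$ on all nonnegative inputs. If every group is a union of columns of the weight matrices, each surviving neuron in a wide layer keeps one incoming edge and all its outgoing edges.*

*Proof Idea.* As in [12, 17], neurons of the wide layers copy single inputs. A rejection argument makes their effective outgoing weights exactly independent and uniform. See Appendix D. ∎

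We illustrate the results with three tasks.

*Approximating a target, as in Natale et al. [14].* For a product task $A=\prod_gA_g$, we have $h(A)=\max_g\log_2(1/P_{\{g\}}(A_g))$. Singletons $U$ give the lower bound, and the product of the conditioned laws gives the upper bound. Take $\mu$ uniform on $[-1,1]$ and groups of size $D$. Require each weight to be within $\varepsilon\le1$ of a given value in $[-1,1]$. The density of $s_k$ is $\Theta(k^{-1/2})$ on $[-\sqrt k,\sqrt k]$ and $O(k^{-1/2})$ everywhere [14, Lemma 1]. Hence
$$h(A)=D\big(\log_2(\sqrt k/\varepsilon)+O(1)\big).$$
For a fixed target, this gives a single logarithm and the optimal leading constant in every dimension $D$.

*Fitting a dataset.* Let a teacher $w^*\sim P$, independent of the network, assign binary labels to $M$ fixed inputs. Let $A$ be the set of parameters that reproduce the labels. There are at most $2^M$ labelings, so $P(A)\ge\beta2^{-M}$ with probability at least $1-\beta$. It therefore suffices that $nH_2(\gamma)\ge(1+\delta)(M+\log_2(1/\beta))$. This condition involves neither the number of parameters nor a margin.

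*Pruning a single neuron.* Take a threshold neuron with $n$ fixed weights $v_i=\pm1$, independent uniform inputs $z_1,\dots,z_M\in\{\pm1\}^n$, and fixed labels $y_j=\pm1$. Keep $k$ edges, with $k$ odd. The vectors $(y_jv_iz_{j,i})_{j\le M}$ have independent sign entries, and fitting the labels means hitting the positive orthant, which has probability $2^{-M}$. By Corollary 1, the storage capacity is $(1+o(1))nH_2(\gamma)$ as $\gamma\to0$, that is, one label per bit of the mask.

### 4.1 Lower bound on the required overparameterization

Condition (7) is sharp for each individual task.

**Theorem 6.** *For every $\mu$, every $1\le k\le n$, and every architecture, partition and task,*
$$\Pr(\text{some ticket wins})\le2^{\,nH_2(\gamma)-h(A)}.$$
*In particular, this probability is at most $2^{-\delta h(A)}$ when $nH_2(\gamma)\le(1-\delta)h(A)$.*

*Proof.* Call the probability $\omega$, and assume $\omega>0$. Order the tickets, and let $Q$ be the law of the parameters of the first winner, conditioned on its existence. Then $Q(A)=1$. There are $L^{|U|}$ ways to choose subsets for the groups in $U$, and each has law $P_U$. A union bound gives $Q_U(B)\le L^{|U|}P_U(B)/\omega$ for every $B$. Hence $h(A)\le\log_2L+\log_2(1/\omega)$, and (2) completes the proof. ∎

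## 5 Conclusions

For the purpose of finding a winner, sparse subset sums behave like independent draws. This holds for arbitrary targets, in arbitrary dimension, and for the standard continuous and discrete initializations. With parallel copies of the weights, it determines the overparameterization that each task requires at a given small density, up to a factor $1+o(1)$.

One open problem is to characterize the laws $\mu$ for which Theorem 2 holds. Another is to identify the hardest targets for binary vectors at constant density. It would also be useful to know for which tasks an efficient pruning algorithm can reach the threshold.

## 6 Limitations and Impact

**Limitations.** The results prove existence and give no efficient search procedure. The task is fixed before the network is drawn, so several tasks must be combined by a union bound. The probability bound of Theorem 4 is informative only when $n$ exceeds a power of $\ln(2G)$. Theorem 6 concerns tickets made from parallel copies, and it does not rule out other ways of pruning the dense network of Theorem 5. We have not optimized $\gamma_0$.

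**Impact.** The work is theoretical. It gives a benchmark for how much a sparse mask can achieve on a specific task, against which pruning methods can be measured.

## A Proof of Lemma 1

Let $T_{j,k}f(a)=\mathbb Ef(a+s_{k-j})$. Norms and expectations of $f$ refer to the law of $s_k$, and those of $T_{j,k}f$ to the law of $s_j$. Write $(j,k):\theta\to\theta'$ if
$$\|T_{j,k}f\|_{1/(1-\theta)}\le\|f\|_{1/(1-\theta')}\quad\text{for all }f\ge0.$$
This relation persists when $\theta'$ increases, and it always holds for $\theta'=\theta$. It is unchanged by an invertible affine transformation of $\mu$.

For Gaussian $\mu$, the correlation of $s_j$ and $s_k$ is $\sqrt{j/k}$. Nelson's theorem [16] states that $\|T_{j,k}f\|_{1+\eta}\le\|f\|_{1+\eta j/k}$ for all $\eta>0$. Taking $\eta=\theta/(1-\theta)$ gives $(j,k):\theta\to(j/k)\theta/(1-\theta)$, which suffices. From now on, $\mu$ belongs to one of the other two classes.

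In Steps 1–3, fix $j<k$, and put $\rho=j/k$ and $T=T_{j,k}$. Constants may depend on $\mu$ and $k$. By homogeneity and monotone convergence, it is enough to consider bounded $f\ge0$ with $\mathbb Ef=1$. Put $g=Tf$.

**Step 1: Entropy.** We recall the proof of the inequality [9]
$$\mathbb E\,g\ln g\le\rho\,\mathbb E\,f\ln f.\tag{8}$$
Consider the exchangeable law on $\mathbb R^k$ with density $f(x_1+\dots+x_k)$ relative to $\mu^{\otimes k}$. Let $D_i$ be the relative entropy of its first $i$ coordinates with respect to $\mu^{\otimes i}$.

By the chain rule, $D_i-D_{i-1}$ is the expected relative entropy, with respect to $\mu$, of one coordinate given $i-1$ others. By exchangeability and convexity of relative entropy, this is nondecreasing in $i$. Since $D_0=0$, we obtain $D_j\le\rho D_k$, which is (8).

**Step 2: A bound on the maximum.** We claim that there is $K\ge1$ such that, for all $M\ge1$,
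$$0\le\psi\le M\ \text{ and }\ \mathbb E\psi\le1\quad\Longrightarrow\quad T\psi\le KM^\rho\ \text{ almost surely}.\tag{9}$$
If $\mu$ has finite support, this follows from $T\psi(a)\le1/\Pr(s_j=a)$.

In the density case, rescale the interval to $[0,1]$. Let $\phi_i$ be the density of $s_i$, and put $\Delta_i(s)=\min(s,i-s)$. On $(0,i)$, the density $\phi_i$ is bounded above and below by constant multiples of $\Delta_i^{i-1}$. Indeed, it is comparable to the density of a sum of $i$ uniform variables. That density equals $\Delta_i^{i-1}/(i-1)!$ where $\Delta_i\le1$, and it is positive and continuous on $(0,i)$.

For $a\in[0,j]$, we have $T\psi(a)=\int\psi(s)\phi_{k-j}(s-a)\,ds$. On the support of the integrand, $\Delta_{k-j}(s-a)\le\Delta_k(s)$. Split the integral using $\tau=M^{-1/k}$.

- The region $\Delta_k(s)\le\tau$ has length at most $2\tau$, so it contributes $O(M\tau^{k-j})=O(M^\rho)$.
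- On the remaining region, $\phi_{k-j}(s-a)=O(\tau^{-j}\phi_k(s))$, so it contributes $O(\tau^{-j}\mathbb E\psi)=O(M^\rho)$.

This proves (9).

**Step 3: From entropy to norms.** Define $F_f(v)=\mathbb E(f-e^v)_+$ for $v\ge0$ and $F_f(v)=\mathbb E(e^v-f)_+$ for $v<0$. Taylor's formula at $1$, with integral remainder, gives for $\eta>0$
$$\mathbb E\,f\ln f=\int_{\mathbb R}F_f(v)\,dv,\qquad\mathbb Ef^{1+\eta}-1=\eta(1+\eta)\int_{\mathbb R}e^{\eta v}F_f(v)\,dv.\tag{10}$$
The same identities hold for $g$.

For $v\ge0$, apply (9) to $\min(f,e^v)$. This yields $g\le Ke^{\rho v}+T(f-e^v)_+$, and therefore
$$F_g(\ln K+\rho v)\le F_f(v).$$
Together with (8), this gives
$$\begin{aligned}\int_{\mathbb R}e^{\eta u}F_g(u)\,du&\le K^\eta\left(\int_{\mathbb R}F_g(u)\,du+\int_{\ln K}^\infty\big(e^{\eta(u-\ln K)}-1\big)F_g(u)\,du\right)\\&\le\rho K^\eta\left(\int_{-\infty}^0F_f(v)\,dv+\int_0^\infty e^{\rho\eta v}F_f(v)\,dv\right).\end{aligned}\tag{11}$$

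On $(-\infty,0)$, both $e^{-v}F_f(v)=\mathbb E(1-fe^{-v})_+$ and $e^{\rho\eta v}$ are nondecreasing. Their covariance under the probability measure $e^v\,dv$ is therefore nonnegative, which means
$$\int_{-\infty}^0F_f(v)\,dv\le(1+\rho\eta)\int_{-\infty}^0e^{\rho\eta v}F_f(v)\,dv.$$
Substitute this into (11) and use (10). Bernoulli's inequality then gives
$$\mathbb Eg^{1+\eta}\le1+(1+\eta)K^\eta\big(\mathbb Ef^{1+\rho\eta}-1\big)\le\big(\mathbb Ef^{1+\rho\eta}\big)^{(1+\eta)K^\eta}.$$

Take $\eta=\theta/(1-\theta)$, with $\theta$ small enough that $\theta'=\rho\eta K^\eta<1$. Put $\eta'=\theta'/(1-\theta')\ge\rho\eta$. By Jensen's inequality under the probability measure with density $f$, the function $u\mapsto(\mathbb Ef^{1+u})^{1/u}$ is nondecreasing. Hence
$$\|g\|_{1+\eta}\le\big(\mathbb Ef^{1+\rho\eta}\big)^{\theta'/(\rho\eta)}\le\big(\mathbb Ef^{1+\eta'}\big)^{\theta'/\eta'}=\|f\|_{1/(1-\theta')}.$$

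We conclude that for each integer $B\ge2$ there is $C=C(\mu,B)\ge4$ such that
$$(j,k):\theta\to\frac jk\,\theta(1+C\theta)\qquad\text{for }1\le j\le k\le B^2\text{ and }\theta\le1/C.\tag{12}$$

**Step 4: Any number of summands.** We use three rules.

1. A relation for $(j,k)$ holds for $(qj,qk)$, for every integer $q\ge1$. To see this, tensorize over $q$ blocks and apply the result to a function of the total sum.
2. Relations compose, because $T_{j,k}=T_{j,i}T_{i,k}$ for $j\le i\le k$.
3. A relation for $(j',k')$ holds for $(j,k)$ whenever $j\le j'\le k'\le k$. This follows by composing with $\theta\to\theta$.

Given $\delta$, choose $B\ge8/\delta$ and let $\theta\le1/(2C)$. For arbitrary $j\le k$, choose $r\ge0$ such that $j'=2^rj\in(k/2,k]$. Define $\theta_0=\theta$ and $\theta_{i+1}=\theta_i(1+C\theta_i)/2$. Then $\theta_i\le(3/4)^i\theta$. Applying (12) for $(1,2)$ and the first two rules gives
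$$(j,j'):\theta\to\theta_r,\qquad\theta_r\le2^{-r}\theta\,e^{4C\theta}.$$

It remains to show that
$$(j',k):\theta_r\to\frac{j'}k\Big(1+\frac4B\Big)(1+C\theta)\,\theta_r.\tag{13}$$
For $k\le B^2$, this follows from (12). Otherwise put $q=\lfloor k/B\rfloor$ and $i=\lceil j'/q\rceil$. Since $qB\ge k(1-1/B)$ and $j'>k/2$,
$$\frac iB\le\frac{j'}{qB}+\frac1B\le\frac{j'}k\Big(1+\frac4B\Big).$$
If $i>B$, then (13) follows from the trivial relation. If $i\le B$, it follows from (12) for $(i,B)$ and rules 1 and 3, since $j'\le qi\le qB\le k$.

Composing the two relations gives $(j,k):\theta\to(j/k)\,\theta\,(1+\delta/2)e^{5C\theta}$. For small enough $\theta$, independent of $j$ and $k$, this implies (1). ∎

## B Proof of Corollary 1

Put $p_0=L^{\delta-1}/2$ and $\tau=e^{-n^{\delta/2}}$. Take $R_0$ large enough that $n^{\delta/2}\ge2$, so that $\tau\le1/4$. The case $p=0$ is trivial.

**Upper bound for $p\ge p_0$.** Apply Theorem 2 with $\delta/4$ in place of $\delta$. By (2), for large $R_0$,
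$$cnp_0^{(1+\delta/4)/k}\ge\frac c{(2e)^2}\,k\,(n/k)^{3\delta/4}\ge k\,(n/k)^{\delta/2}.$$
Hence $\operatorname{miss}(A)\le\exp\big(-k^{1-\delta/4}(n/k)^{\delta/2}\big)\le\tau$.

**Upper bound for $0<p<p_0$.** Let $r$ be the least integer with $(1-p)^r\le1-p_0$. Then $(1-p)^r\ge(1-p_0)^2$.

In $(\mathbb R^d)^r$, consider the set of points with at least one block in $A$. Its probability is at least $p_0$. The blocks of the sample are independent, so this set is missed with probability $\operatorname{miss}(A)^r$. The previous case gives
$$\operatorname{miss}(A)^r\le\tfrac14\le(1-p_0)^{1/p_0}\le(1-p)^{rL^{1-\delta}}.$$
Taking $r$th roots proves the bound.

**Lower bound.** Note that $L\ge n$. If $Lp\le1/2$, a union bound gives
$$\operatorname{miss}(A)\ge1-Lp\ge e^{-2Lp}\ge(1-p)^{L^{1+\delta}}.$$
Otherwise $(1-p)^{L^{1+\delta}}\le e^{-L^\delta/2}\le\tau$, and the claimed lower bound is nonpositive. ∎

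## C Proof of Theorem 4

We use the following known result.

**Spread lemma** ([3, 8]; see also [13]). *There is an absolute constant $C_0\ge3$ with the following property. Let $\pi$ be a probability law on the $G$-element subsets of a finite set $V$. Suppose that $\pi(\{E:E\supseteq I\})\le s^{|I|}$ for all $I\subseteq V$. Keep each element of $V$ independently with probability $\min\{1,C_0s\ln(2G)\}$. Then, with probability at least $0.9$, the kept elements contain a set in the support of $\pi$.*

**Step 1: Independent lists.** Put $\kappa=2^{h(A)+1}$ and $M_0=\lceil6C_0\kappa\ln(2G)\rceil$. We show that $W(M_0)\ge1/2$.

By the definition of $h(A)$, there is a probability density $q$ relative to $P$ whose marginal densities satisfy $q_U\le\kappa^{|U|}$ almost everywhere. Choose a version that vanishes outside $A$ and is bounded by $\kappa^G$.

Draw $M$ independent values $z_{g,i}$ for each group, where $M$ will tend to infinity. Give each selection $\sigma\in[M]^G$ the weight $M^{-G}q(z_\sigma)$.

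Fix $U\subseteq[G]$ and a partial selection $\sigma_U$. The total weight of its extensions is $M^{-|U|}$ times an average of values of $q$. Given the values selected by $\sigma_U$, this average has mean $q_U(z_{\sigma_U})$, where $q_\emptyset=1$. Changing one value in a group outside $U$ changes the average by at most $\kappa^G/M$.

There are $(M+1)^G$ partial selections. By the bounded differences inequality and a union bound, all the averages are within $1/2$ of their means with probability tending to one. On that event the total weight is at least $1/2$. After normalization, each nonempty partial selection has mass at most
$$2\big(\kappa^{|U|}+\tfrac12\big)M^{-|U|}\le(3\kappa/M)^{|U|}.$$

Apply the spread lemma on $V=[G]\times[M]$ with $s=3\kappa/M$. The kept values contain a winning selection with probability at least $0.9-o(1)$.

Each group keeps a binomial number of values, with mean $\nu=3C_0\kappa\ln(2G)$. By Chernoff's bound, the probability that some group keeps more than $2\nu$ values is at most $Ge^{-\nu/3}\le1/8$. The kept indices are independent of the values. Therefore $W(M_0)\ge0.9-1/8-o(1)$, which proves the claim.

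**Step 2: Back to tickets.** We may assume $\ln(2G)\le n^{\delta/10}$, since otherwise the theorem is vacuous. For small $\gamma_0$, conditions (2) and (7) imply $2^{h(A)}\le L^{1-\delta/2}$. As $L\ge n$,
$$\frac{\lfloor L^{1-\delta/4}\rfloor}{M_0}=\Omega\big(n^{\delta/4-\delta/10}\big).$$
Since $n\ge1/\gamma_0$, this ratio exceeds $2n^{\delta/10}+1$ when $\gamma_0$ is small enough.

Splitting the lists into independent attempts of length $M_0$ gives $W(\lfloor L^{1-\delta/4}\rfloor)\ge1-e^{-n^{\delta/10}}$. Theorem 3, applied with $\delta/4$, shows that some ticket wins with probability at least
$$1-e^{-n^{\delta/10}}-Ge^{-n^{\delta/8}}\ge1-2Ge^{-n^{\delta/10}}.$$
This completes the proof. ∎

## D Proof of Theorem 5

Consider a neuron in a wide layer, with incoming weights $v_1,\dots,v_d$ and outgoing weight vector $Z\in[-1,1]^d$. Say that it *serves input $j$* if $v_j$ is its only incoming weight in $[a,1]$ and $v_jZ\in[-a,a]^d$. A neuron serves at most one input. For each $j$, it serves $j$ with probability at least
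$$\frac1{2d}\Big(1-\frac1{2d}\Big)^{d-1}a^d\ge\frac1{16d}.$$

Given the incoming weights and this event, $v_jZ$ is exactly uniform on $[-a,a]^d$. Distinct neurons of the wide layers involve disjoint sets of weights. So, conditionally on which neurons serve which inputs, these effective vectors are independent and uniform.

Each input of each layer has at least $2n$ servers in expectation. By Chernoff's bound, all $\ell d$ inputs have at least $n$ servers, except with probability $\ell de^{-n/4}$.

On that event, take the first $n$ servers of every input. Define the corresponding column of $X_i$ to be the effective vector of the $i$th server. Then $X_1,\dots,X_n$ are parallel copies with entries of law $\mu$, and Theorem 4 applies. Its constants do not depend on $a$, because (1) is invariant under scaling.

Given a winning ticket with parameters $w$, prune as follows. Keep the edge from the $i$th server of input $j$ to output $u$ exactly when $i\in S_g$, where $g$ is the group containing the weight $(u,j)$ of that layer. For each server with a surviving outgoing edge, keep only its incoming edge from the input it serves. Delete all other edges.

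A server with input $x_j\ge0$ outputs $v_jx_j$. Each pair of layers therefore applies exactly the corresponding matrix of $w$ to nonnegative vectors. Since ReLU outputs are nonnegative, the whole subnetwork computes $N_w$ on nonnegative inputs.

At most $2kd^2$ of the $64nd^2$ edges in each pair of layers survive, so the density is at most $\gamma$. If the groups are unions of columns, each server keeps either all its outgoing edges or none. ∎
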